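# Exactly Reproducing a Generic Dense Convolution Exponential on Periodic N×N Images Takes Ω(N) Grouped 3×3 Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-and-Shuffle orthogonal convolutions replace the exponential of a dense convolution by exponentials of grouped convolutions, interleaved with channel shuffles. We show that no depth independent of the image size makes up for this replacement. Fix the number of channels and any smaller group size. For almost every skew 3×3 kernel, reproducing its exponential exactly on periodic N×N images takes Ω(N) grouped 3×3 layers. More generally, the number of weights times the total width of the layers must be Ω(N²), and this order is attained.

On the infinite grid we also bound approximation. For almost every skew 3×3 kernel L, the layer exp(tL) becomes uncorrelated, as t grows, with all orthogonal grouped stacks of bounded total width and kernel radius o(log t). This holds for weights of any magnitude, and the order log t cannot be improved.

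## 1. Introduction

Gorbunov et al. [2024] introduced $\mathcal{GS}$-matrices, which are products of block-diagonal matrices and permutations. They determined how many factors make such a product dense. They then carried the construction over to orthogonal convolutions, where a block becomes a group of channels.

For matrices, small blocks can always be compensated by depth, because every rotation of $\mathbb R^c$ is a product of $c(c-1)/2$ plane rotations. A dense $3\times3$ convolution also has $O(c^2)$ weights, so one might expect a similar number of grouped layers to reproduce it. This expectation is false, even for groups of $c-1$ channels.

Our contributions are:

- A lower bound, polynomial in the image size, for exactly reproducing one generic dense layer on periodic images. It allows arbitrary shuffles, dense $1\times1$ convolutions and extra channels.
- A construction showing that the bound has the optimal order in the image size.
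- A lower bound for approximating generic dense layers of large norm on the infinite grid. Its dependence on the kernel radius is optimal at bounded total width.

## 2. Orthogonal Convolutions

A kernel of radius $k$ on $c$ channels is a family of real $c\times c$ matrices $L_v$, $v\in\{-k,\dots,k\}^2$. In the Fourier domain, convolution is multiplication by the symbol
$$L(\theta)=\sum_v L_v e^{i v\cdot\theta}.$$
On the infinite grid $\mathbb Z^2$, all frequencies $\theta\in(\mathbb R/2\pi\mathbb Z)^2$ occur. On periodic $N\times N$ images, only those in $\frac{2\pi}{N}\mathbb Z^2$ occur.

A kernel is *skew* if $L_{-v}=-L_v^\top$. Its symbol is then skew-Hermitian. Let $\mathcal K_c$ be the space of skew $3\times3$ kernels on $c$ channels, with Lebesgue measure.

- **SOC** [Singla and Feizi, 2021] applies the convolution exponential [Hoogeboom et al., 2020] to $L\in\mathcal K_c$. The resulting layer is orthogonal and has symbol $e^{L(\theta)}$.
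- **GS-SOC** [Gorbunov et al., 2024] composes exponentials of block-diagonal skew kernels with channel permutations.

**Earlier work.** Gorbunov et al. showed that orthogonal blocks yield every orthogonal $\mathcal{GS}$-matrix with two factors. Aliev and Rakhuba [2026] extended this to three factors. Li et al. [2019] showed that their own parametrization of orthogonal convolutions is incomplete in two dimensions. Work on product formulas, such as Murota et al. [2026], approximates an exponential using prescribed generators, whereas our grouped kernels may depend arbitrarily on the target.

To our knowledge, the only lower bound previously available for simulating SOC by GS-SOC is the parameter count. For groups of size $b$ it gives $\Omega(c/b)$ layers, independently of $N$.

**Tools.** We use the theorem of Ax [1971], with a closure argument in the style of Zilber [2005]. Counting Galois conjugates to obtain complexity bounds goes back to Heintz and Sieveking [1980]. Our triangular counting argument follows Rónyai et al. [2001]. Monodromy obstructions are classical [Khovanskii, 2014], and Kayal and Saha [2012] used Wronskians to control sums of square roots.

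## 3. $\mathcal{GS}$-stacks

**Definition 1.** A *$\mathcal{GS}$-stack* of depth $m\ge1$ and group size $b$ is a convolution with $c\times c$ symbol
$$Q(\theta)=U_m\,e^{B_m(\theta)}\,U_{m-1}\cdots U_1\,e^{B_1(\theta)}\,U_0 .$$
Each $B_j$ is a block-diagonal kernel on $c_j$ channels, with blocks of size at most $b$. The $U_j$ are constant real matrices. The *total width* is $R=c_1+\dots+c_m$.

An *architecture with $p\ge1$ weights* fixes all sizes and blocks. It specifies each entry of the kernels and of the $U_j$ as an affine function, with rational coefficients, of $w\in\mathbb R^p$.

**Remark.** This covers GS-SOC with any shuffles, trainable dense $1\times1$ layers, weight sharing, and adding or dropping channels. The kernels $B_j$ need not be skew.

**Question.** How large must a stack be to equal a single dense SOC layer?

**Answer.** Its size must grow polynomially with the image, although the dense layer has a fixed number of weights.

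**Theorem 1.** *Let $2\le b<c$. Almost every $L\in\mathcal K_c$ has the following property. For every $N$, every architecture of group size $b$ that represents $e^L$ exactly on periodic $N\times N$ images satisfies*
$$p\,R\,\log_2 b\ \ge\ N^2/20 .$$

The proof is in Section 4.

**Corollary 1.** *Fix $2\le b<c$. For almost every $L\in\mathcal K_c$:*

1. *Exact representation on periodic $N\times N$ images by GS-SOC with $c$ channels and $3\times3$ kernels needs depth*
$$m\ge \frac{N}{10\,c\sqrt{b\log_2 b}}.$$
*With dense $1\times1$ layers in place of the shuffles, the depth is still $\Omega(N)$.*
2. *At bounded total width, exact representation on these images needs kernel radius $\Omega(N)$.*
3. *On the infinite grid, $e^L$ equals no stack of group size $b$, whatever its depth, width and kernel radius.*

*Proof.* In the first case $R=mc$ and $p\le 4.5\,mcb$. Dense $1\times1$ layers add at most $(m+1)c^2$ weights. In the second case $p=O((k+1)^2)$ for radius $k$. In the third case, equality would hold for every $N$. ∎

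The order $N^2$ in Theorem 1 is optimal for fixed $c$.

**Proposition 1.** *On periodic $N\times N$ images, every SOC layer on $c\ge2$ channels equals a stack of group size $2$ and depth $c(c-1)/2$, built from permutations and skew kernels of radius $\lfloor N/2\rfloor$. For this stack $pR=O(c^5N^2)$.*

*Proof.* Givens elimination writes $e^{L(\theta)}$ as a product of $c(c-1)/2$ elements of $U(2)$, acting on a fixed sequence of coordinate pairs. Take skew-Hermitian logarithms of these factors, choosing complex conjugate ones at $\theta$ and $-\theta$. If $\theta=-\theta$, then $e^{L(\theta)}\in SO(c)$, so we can take the factors in $SO(2)$ and the logarithms real. The inverse discrete Fourier transform gives the required real skew kernels. ∎

## 4. Exact Representation

Both lower bounds use the polynomial
$$q(X)=\prod_{j=1}^{b}(X^j-1).$$
It annihilates every permutation of at most $b$ objects. It does not vanish at a primitive $c$-th root of unity. Hence, if $\sigma$ cyclically permutes linearly independent vectors $\lambda_1,\dots,\lambda_c$, then
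$$q(\sigma)\lambda_j\neq0\quad\text{for all }j. \tag{1}$$

We will show that at most frequencies the eigenvalues of $L$ are linear combinations of those of the grouped kernels and of a common base set. By (1), the weights must then distinguish between orderings of the eigenvalues of $L$. They must do so independently at each frequency, which requires many weights.

### 4.1 Different frequencies are independent

Let $\Theta$ contain one frequency from each pair $\{\theta,-\theta\}$ of the $N\times N$ grid with $\theta\ne-\theta$. Then $|\Theta|\ge(N^2-4)/2$.

Let $u_1,\dots,u_s$ be linear coordinates on $\mathcal K_c$, which we now allow to be complex. Put $K=\mathbb C(u_1,\dots,u_s)$.

**Lemma 1.** *For $\theta\in\Theta$, the linear map $L\mapsto L(\theta)$ is onto $\mathbb C^{c\times c}$. The Galois group over $K$ of the eigenvalues of all $L(\theta)$, $\theta\in\Theta$, is the full product $(S_c)^\Theta$.*

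*Proof.* Split $L_v$ into its skew-symmetric part $X_v$ and symmetric part $Y_v$. Then
$$L(\theta)=L_0+2\sum_{v}\big(X_v\cos(v\cdot\theta)+iY_v\sin(v\cdot\theta)\big),$$
where $v$ runs over $(1,0),(0,1),(1,1),(1,-1)$. Some sine is nonzero, which gives surjectivity. In particular, the Galois group projects onto each factor $S_c$.

The vector $(1,(\cos v\cdot\theta)_v)$ determines $\theta$ up to sign. For distinct $\theta,\theta'\in\Theta$, these vectors are therefore linearly independent. So there is an $L$ for which $L(\theta)=0$ and $L(\theta')$ is skew-symmetric with simple spectrum.

Let $\mathcal D_\theta$ be the set of $L$ for which $L(\theta)$ has a repeated eigenvalue. It is irreducible, since the matrices with a repeated eigenvalue are the conjugates of triangular matrices whose first two diagonal entries agree. We have just seen that $\mathcal D_\theta\not\subset\mathcal D_{\theta'}$.

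At a general point of $\mathcal D_\theta$, the matrix $L(\theta)$ thus has one $2\times2$ Jordan block and otherwise simple eigenvalues, while every other $L(\theta')$ has simple spectrum. Perturb $L$ so as to put $\varepsilon$ in the lower corner of that block, and let $\varepsilon$ circle zero. This swaps two eigenvalues at $\theta$ and fixes all other eigenvalues. The conjugates of this transposition generate the factor $S_c$. ∎

### 4.2 An exact representation forces linear relations

There are countably many pairs consisting of $N$ and an architecture. Fix one that represents a set of kernels of positive measure. It suffices to prove the inequality of Theorem 1 for this pair.

The solutions $(L,w)$ form a real-analytic set, which is a countable union of analytic manifolds. By Sard's theorem, one of these manifolds projects submersively to $\mathcal K_c$ at some point. We can therefore choose the weights $w(L)$ analytically on an open set and extend them to a complex ball.

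After passing to a smaller ball inside it, the following are holomorphic functions of $L$ for every $\theta\in\Theta$:

- the eigenvalues $\lambda_1(\theta),\dots,\lambda_c(\theta)$ of $L(\theta)$;
- the eigenvalues $\mu_1(\theta),\dots,\mu_R(\theta)$ of all blocks of all $B_j(\theta)$, with multiplicity.

For each $\theta$, the functions $\lambda_j(\theta)$ are linearly independent, by the surjectivity in Lemma 1. All these functions are algebraic over $F=K(w)$.

We use the following theorem [Ax, 1971, Theorem 3]. *If holomorphic functions $f_1,\dots,f_h$ on a ball are linearly independent over $\mathbb Q$ modulo constants, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_h,e^{f_1},\dots,e^{f_h})\ \ge\ h+\operatorname{rank}(\partial f_i/\partial u_j).$$

For $S\subset\Theta$, let $V_S$ be the $\mathbb Q$-span of the complex constants, the coordinates $u_j$, and all $\lambda_j(\theta),\mu_i(\theta)$ with $\theta\in S$.

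**Lemma 2.** *There is a set $S\subset\Theta$ with $|S|\le p$ such that, for all $\theta\in\Theta\setminus S$ and all $j$,*
$$\lambda_j(\theta)\in V_S+\operatorname{span}_{\mathbb Q}\{\mu_1(\theta),\dots,\mu_R(\theta)\}. \tag{2}$$

*Proof.* Let $E_S=F(e^f:f\in V_S)$ and
$$\delta(S)=\dim_{\mathbb Q}(V_S/\mathbb C)-\operatorname{trdeg}_F E_S .$$
Clearly $\delta(\varnothing)\ge0$. Apply Ax's theorem to a basis of $V_S/\mathbb C$ containing the $u_j$. The Jacobian has rank $s$, the basis is algebraic over $F$, and $\operatorname{trdeg}_{\mathbb C}F\le s+p$. Hence $\delta(S)\le p$ for every $S$.

Suppose (2) fails at $\theta$. Let $h$ be the dimension of the span of the $\mu_i(\theta)$ modulo $V_S$. Adding $\theta$ to $S$ increases $\dim(V_S/\mathbb C)$ by at least $h+1$.

Adjoining the $e^{\mu_i(\theta)}$ to $E_S$ increases the transcendence degree by at most $h$. By Hermite interpolation, the entries of each $e^{B_j(\theta)}$ are algebraic over the resulting field. So are the entries of $Q(\theta)=e^{L(\theta)}$, and therefore its eigenvalues $e^{\lambda_j(\theta)}$.

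Thus $\delta(S\cup\{\theta\})\ge\delta(S)+1$. Starting from the empty set, we can add such a frequency at most $p$ times. ∎

### 4.3 The relations distinguish orderings

Fix this set $S$ and a $c$-cycle $\sigma$. Let $G$ be the group of permutations of $\{1,\dots,R\}$ that preserve each block. Its order $d$ is at most $b^R$. Write $\sigma\lambda=(\lambda_{\sigma(j)})_j$ and $\tau\mu=(\mu_{\tau(i)})_i$.

**Lemma 3.** *For each $\theta\in\Theta\setminus S$ there is a form*
$$\ell_\theta(X,Y)=\sum_j\alpha_jX_j+\sum_i a_iY_i+y,\qquad \alpha_j,a_i\in\mathbb Q,\quad y\in V_S,$$
*such that $\ell_\theta(\lambda(\theta),\mu(\theta))=0$, while $\ell_\theta(\sigma\lambda(\theta),\tau\mu(\theta))\ne0$ for all $\tau\in G$.*

*Proof.* We omit $\theta$ from the notation. Let $\mathcal R$ be the $\mathbb Q$-space of all such forms that vanish at $(\lambda,\mu)$. Suppose that, for some $\tau$, all of them also vanish at $(\sigma\lambda,\tau\mu)$. Then
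$$T\lambda_j=\lambda_{\sigma(j)},\qquad T\mu_i=\mu_{\tau(i)},\qquad T|_{V_S}=\mathrm{id}$$
is a well-defined linear map on $V_{S\cup\{\theta\}}$.

The operator $q(T)$ annihilates $V_S$ and every $\mu_i$. By (2) it annihilates $\lambda_1$, which contradicts (1).

So each $\tau$ cuts out a proper subspace of $\mathcal R$. Finitely many proper subspaces cannot cover a vector space over $\mathbb Q$. ∎

### 4.4 Proof of Theorem 1

Let $\Omega$ be an algebraic closure of the field of meromorphic functions on our ball. Put $n=|\Theta\setminus S|$. Let $z$ be the list of all $\mu_i(\theta')$ with $\theta'\in S$. It has at most $pR$ entries. Introduce variables $W$ for $w$ and $Z$ for $z$.

*One polynomial per frequency.* Write the term $y$ of $\ell_\theta$ as $y_0+y_1(z)$. Here $y_1$ is a rational linear form, and $y_0$ lies in the field generated over $K$ by the $\lambda_j(\theta')$, $\theta'\in S$. Consider
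$$\prod_{\tau\in G}\Big(\sum_j\alpha_j\lambda_j(\theta)+\sum_i a_iY_{\tau(i)}+y_0+y_1(Z)\Big).$$
This expression is symmetric in the variables $Y_i$ of each block. Replace their elementary symmetric polynomials by those of the eigenvalues of that block at frequency $\theta$ and weights $W$. The $h$-th one becomes a complex polynomial of degree at most $h$ in $W$. We obtain a polynomial $f_\theta\in\Omega[W,Z]$ of degree at most $d$.

*One point per subset.* Let $A\subset\Theta\setminus S$. By Lemma 1, some automorphism over $K$ permutes $\lambda(\theta)$ by $\sigma^{-1}$ for $\theta\in A$ and fixes $\lambda(\theta)$ for all other $\theta\in\Theta$. Extend it to an automorphism $g_A$ of $\Omega$, and put $x_A=g_A(w,z)$. Then
$$f_\theta(x_A)=g_A\Big(\prod_{\tau\in G}\ell_\theta\big(g_A^{-1}\lambda(\theta),\,\tau\mu(\theta)\big)\Big).$$
By Lemma 3, this is nonzero exactly when $\theta\in A$.

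*Counting.* The product $\prod_{\theta\in A'}f_\theta$ is nonzero at $x_A$ exactly when $A'\subset A$. By triangularity, these $2^n$ products are linearly independent as functions on the points $x_A$. Each has degree at most $nd$.

At these points, each $Z$-variable is a root of the characteristic polynomial of its block. Reducing modulo these polynomials makes every $Z$-exponent smaller than $b$, and does not increase the total degree. Therefore
$$2^n\le b^{pR}\binom{nd+p}{p}\le b^{pR}d^{\,p}\binom{n+p}{p}\le b^{2pR}\,4^p\,(4/3)^n .$$
The last step uses $\binom{n+p}{p}(3/4)^n(1/4)^p\le1$.

It follows that $n\log_2(3/2)\le4pR\log_2b$, so $n\le7pR\log_2b$. Finally,
$$N^2\le2(n+p)+4\le20\,pR\log_2b. \qquad ∎$$

## 5. Approximation

Corollary 1 and compactness show that, on the infinite grid, a generic $e^L$ has positive distance from any fixed architecture of group size $b<c$ with bounded weights. We now remove the bound on the weights and obtain a constant error for targets of large norm.

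On the infinite grid, define
$$\langle A,Q\rangle=\frac1{4\pi^2c}\int\operatorname{tr}\big(A(\theta)^*Q(\theta)\big)\,d\theta .$$
Orthogonal convolutions have norm one for this inner product.

**Theorem 2.** *Let $2\le b<c$. For almost every $L\in\mathcal K_c$ and every $\varepsilon>0$, there are $\gamma,t_0>0$ with the following property. Let $t\ge t_0$. Let $Q$ be a stack of group size $b$, with skew kernels of radius at most $k\ge1$ and with $\|U_j\|_2\le1$. If*
$$kR^3\le\gamma\log t,$$
*then $|\langle e^{tL},Q\rangle|\le\varepsilon$.*

*Proof.* See Appendix A.

For orthogonal $Q$, the squared distance to the target is then at least $2-2\varepsilon$, which is essentially that of a random guess. With $c$ channels and $3\times3$ kernels, any fixed positive correlation needs depth $\Omega((\log t)^{1/3})$. At bounded total width it needs radius $\Omega(\log t)$, and this order is optimal.

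**Proposition 2.** *For every $\varepsilon>0$ there is a nonempty open set of $L\in\mathcal K_c$ with the following property. For all $t\ge2$, the layer $e^{tL}$ is within $\varepsilon$, in operator norm, of the exponential of one skew kernel with group size $2$ and radius $O(\log t)$.*

*Proof.* Take a constant skew-symmetric matrix $L_*$ with simple spectrum and diagonal blocks of size at most $2$. Let $P_j$ be its spectral projectors.

For $L$ near $L_*$, the eigenvalues $\lambda_j(\theta)$ of $L(\theta)$ are holomorphic for $|\operatorname{Im}\theta_1|,|\operatorname{Im}\theta_2|\le1$. The spectral projectors of $L(\theta)$ are within $\varepsilon/(2c)$ of the $P_j$.

The symbol $B=\sum_j\lambda_jP_j$ has the same blocks as $L_*$. At real frequencies it is skew-Hermitian, satisfies $B(-\theta)=\overline{B(\theta)}$, and obeys $\|e^{tL}-e^{tB}\|_2\le\varepsilon/2$.

The Fourier coefficients of $B$ decay exponentially. Truncation at radius $O(\log t)$ therefore changes $tB$ by at most $\varepsilon/2$. The claim follows from $\|e^X-e^Y\|_2\le\|X-Y\|_2$ for skew-Hermitian $X,Y$. ∎

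## 6. Limitations

The results concern linear stacks and the exact exponential, on periodic images or the infinite grid. Implementations of SOC use zero padding and a truncated Taylor series, and we do not treat either. The bounds are informative when $N$ or $t$ is large relative to $c$, so they do not conflict with the accuracy of GS-SOC on small images. For $3\times3$ kernels, we do not know whether the depth bounds $\Omega(N)$ and $\Omega((\log t)^{1/3})$ are sharp.

## Appendix A. Proof of Theorem 2

It suffices to show that the correlation tends to zero along every sequence of stacks with $t\to\infty$ and $kR^3=o(\log t)$. We expand the correlation into oscillatory integrals and use monodromy to show that all their phases oscillate rapidly at most points.

### A.1 Reduction to one variable

Fix $\theta_2$ with $\sin\theta_2\ne0$, and write
$$H(x)=-iL(x,\theta_2)=A_{-1}e^{-ix}+A_0+A_1e^{ix}.$$
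The linear map $L\mapsto H$ is onto the triples with $A_0=A_0^*$ and $A_{-1}=A_1^*$. We let $x$ range over the cylinder $\mathcal C=\mathbb C/2\pi\mathbb Z$.

**Lemma 4.** *Almost every such $H$ has simple spectrum for all real $x$, and its eigenvalues $\lambda_1,\dots,\lambda_c$ have monodromy group $S_c$ on $\mathcal C$. For such $H$ and a $c$-cycle $\sigma$, none of the functions $q(\sigma)\lambda_j'$ vanishes identically.*

*Proof.* Hermitian matrices with a repeated eigenvalue have codimension three. This gives the first claim.

Now consider arbitrary complex triples. On a nonempty Zariski-open set, the discriminant of $H$ has the largest possible finite number of distinct zeros in $\mathcal C$. There the zeros move without collisions, so the monodromy group is locally constant up to conjugacy. This set is connected and dense.

The companion matrix of $X^c-X-e^{ix}$ has monodromy $S_c$. Indeed, the group is transitive and is generated by the transpositions at the $c-1$ distinct critical values of $X^c-X$. These transpositions persist under small perturbations. The group is therefore $S_c$ on the whole Zariski-open set, which contains almost every Hermitian triple.

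The linear relations among the $\lambda_j'$ form an $S_c$-invariant subspace of $\mathbb C^c$. The coefficient vector of $q(\sigma)\lambda_j'$ is nonzero by (1), and its entries sum to zero. If it were a relation, irreducibility of the standard representation would make $\lambda_1-\lambda_2$ constant. A transposition changes the sign of this difference, so it would be zero, a contradiction. ∎

By Fubini's theorem and dominated convergence, it is enough to fix $H$ as in Lemma 4 and prove
$$\int_0^{2\pi}\operatorname{tr}\big(e^{-itH(x)}Q(x,\theta_2)\big)\,dx\to0. \tag{3}$$
From now on, implied constants may depend on $H$ and $c$, but not on the stack.

The blocks of $-iB_j(x,\theta_2)$ are Hermitian trigonometric polynomials of degree at most $k$. After an arbitrarily small Hermitian perturbation, each has simple spectrum for all real $x$. We count $H$ as one more block.

Let $\nu(x)\in\mathbb R^D$, with $D=R+c$, list the eigenvalues of all blocks. These are analytic periodic functions, and $kD^3=o(\log t)$.

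Expanding in spectral projectors writes the integrand of (3) as a sum of at most $c\,2^R$ terms $A(x)e^{i\varphi(x)}$. In each term $|A|\le1$, and
$$\varphi=a\cdot\nu=-t\lambda_j+(\text{one eigenvalue from each layer, summed})$$
for a constant real vector $a$.

### A.2 Counting oscillations

Call a real function on the circle *tame* if, outside a finite set, it is a ratio of polynomials of degree $(kD)^{O(1)}$ in $\cos x,\sin x,\nu_1,\dots,\nu_D$.

Implicit differentiation shows that the derivatives $\nu_i^{(h)}$, $h\le D+1$, are tame, and that the derivative of a tame function is tame. The Lagrange formula for spectral projectors shows that $\operatorname{Re}A$ and $\operatorname{Im}A$ are tame.

A real algebraic set in $\mathbb R^n$ defined in degree $d$ has at most $d(2d-1)^{n-1}$ components [Milnor, 1964]. Apply this to the equation of the circle, the $D$ characteristic equations, and the equation of a level set of a tame function. Since the roots are simple, each isolated point of the level set gives an isolated solution.

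Hence there is
$$M=(kD)^{O(D)}$$
such that each nonconstant tame function used below takes every value at most $M$ times and has at most $M$ intervals of monotonicity.

Put $\Lambda=t^{1/(4D)}$. Since $\log\Lambda/(kD^2)\to\infty$, every fixed power of $2^DM$ is $o(\Lambda)$.

### A.3 A growth estimate independent of the weights

Continue $\nu$ analytically on $\mathcal C$, away from the zeros of the block discriminants. Continuation around a loop permutes the coordinates within each block.

Let $r\le D$ be the dimension of the span of the values of one branch of $\nu'$. The vectors $\nu',\dots,\nu^{(r)}$ are independent outside a discrete set. Orthogonalize them without normalizing, to obtain $g_1,\dots,g_r$. Put
$$\rho_h=\|g_h\|,\qquad\kappa_h=\rho_{h+1}/\rho_h,\qquad\psi_h=\log(\rho_1\cdots\rho_h)=\log\|\nu'\wedge\dots\wedge\nu^{(h)}\|,$$
with $g_0=g_{r+1}=0$ and $\kappa_0=\kappa_r=0$. The functions $\rho_h,\kappa_h,\psi_h$ are single-valued.

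Differentiating the orthogonality relations gives
$$\partial g_h=g_{h+1}+(\partial\log\rho_h^2)\,g_h,\qquad\bar\partial g_h=-\kappa_{h-1}^2\,g_{h-1}. \tag{4}$$
Comparing $\partial\bar\partial g_h$ with $\bar\partial\partial g_h$ gives $\Delta\psi_h=2\kappa_h^2$. These are the classical infinitesimal Plücker formulas [Griffiths and Harris, 1978, §2.4]. Define
$$\Gamma=1+\sum_{h=1}^r\big(|\nabla\log\rho_h|+\kappa_h^2\big).$$

**Lemma 5.** *The integral of $\Gamma$ over any fixed compact subset of $\mathcal C$ is $O(kD^3)$.*

*Proof.* Let $d_i(x)$ be the discriminant of the block containing coordinate $i$. It is a trigonometric polynomial of degree at most $c^2k$. Put $\chi=D\sum_{i=1}^D\log|d_i|$.

Eigenvalues are locally bounded. By Cauchy's estimates, $d_i^{\,D}\nu_i^{(h)}$ is therefore locally bounded for $h\le D$. So $\psi_h+\chi$ is locally bounded above and extends to a subharmonic function on $\mathcal C$.

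Both $\chi$ and $\psi_h+\chi$ are at most $J|\operatorname{Im}x|$ plus a constant, with $J=O(kD^2)$. The additive constant depends on the weights, but $J$ does not.

Set $z=e^{ix}$ and add $J\log|z|$ to either function. The result is subharmonic on $\mathbb C$ and is at most $2J\log^+|z|$ plus a constant. By the Riesz representation, its Riesz measure $\omega$ has mass at most $2J$, and its gradient is bounded by $\int|z-\zeta|^{-1}d\omega(\zeta)$.

The kernel $|z-\zeta|^{-1}$ is integrable on a fixed annulus, uniformly in $\zeta$. Hence $|\nabla\psi_h|$ has integral $O(J)$ there. So does $\kappa_h^2=\Delta\psi_h/2$, by the bound on the mass. Summing over $h$ proves the lemma. ∎

For a phase $\varphi=a\cdot\nu$, put $\xi_h=a\cdot g_h$, so that $\xi_1=\varphi'$. By (4) and Grönwall's inequality, continuation along a path multiplies $\|\xi\|_\infty$ by at most $\exp\int\Gamma\,|dx|$.

### A.4 The phases oscillate rapidly

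**Lemma 6.** *Outside a set of real $x$ of measure $o(1)$, every phase satisfies $\|\xi(x)\|_\infty\ge t^{3/4}$.*

*Proof.* Take a real point $x_*$ at which all $q(\sigma)\lambda_j'$ are nonzero. By Lemma 4, this excludes only finitely many points. Choose a polygonal loop in $\mathcal C$, based at $x_*$ and without horizontal edges, that permutes the $\lambda_j$ by $\sigma$.

There is an interval $I$ around $x_*$ such that, for $x\in I$, the translate of this loop based at $x$ still induces $\sigma$, and $|q(\sigma)\lambda_j'(x)|\ge\eta>0$. The loop, $I$ and $\eta$ depend only on $H$ and $x_*$.

Almost every translate avoids the exceptional points of Section A.3. Since no edge is horizontal, Lemma 5 shows that the integral of $\Gamma$ along the translate has average $O(kD^3)=o(\log t)$ over $x\in I$. By Markov's inequality, this integral is at most $(\log t)/(8b^2)$ outside a subset of $I$ of measure $o(1)$.

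Take $x$ outside that subset, and let $T$ denote continuation along its loop. The grouped blocks have size at most $b$, so $q(T)$ annihilates their eigenvalues. Thus
$$q(T)\varphi'=-t\,q(\sigma)\lambda_j'.$$
The polynomial $q$ has degree at most $b^2$, and the absolute values of its coefficients sum to at most $2^b$. The growth estimate gives
$$t\eta\le2^b\,t^{1/8}\,\|\xi(x)\|_\infty .$$
For large $t$, this proves the claim on $I$ for all phases at once. Countably many such intervals, independent of $t$, cover almost all of the circle. ∎

**Lemma 7.** *The set $E$ of real $x$ at which some phase satisfies $|\varphi'(x)|\le\sqrt t$ has measure $o(1)$.*

*Proof.* On the real axis the vectors $g_h$ are real, and their coordinates are tame by Cramer's rule. There (4) gives
$$\xi_h'=\xi_{h+1}+(\rho_h'/\rho_h)\,\xi_h-\kappa_{h-1}^2\,\xi_{h-1}. \tag{5}$$
Outside a set of measure $o(1)$, all $|\rho_h'/\rho_h|$ and $\kappa_h^2$ are at most $\Lambda/4$, for the following reasons.

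- The function $\rho_h^2$ is a ratio of Gram determinants whose entries are symmetric in the eigenvalues of each block. It is thus a rational function of $e^{ix}$ of degree $(kD)^{O(1)}$. So $|\rho_h'/\rho_h|>\Lambda/4$ only within distance $(kD)^{O(1)}/\Lambda$ of its zeros and poles.
- Each coordinate of the unit vector $g_h/\rho_h$ has $O(M)$ intervals of monotonicity. Since $\kappa_h\le\|(g_h/\rho_h)'\|$, we have $\int\kappa_h=O(DM)$. So $\kappa_h^2>\Lambda/4$ only on a set of measure $O(DM/\sqrt\Lambda)$.

Discard these sets and the set of Lemma 6. Suppose $|\xi_1|\le\sqrt t$ at a remaining point. Since $\sqrt t\,\Lambda^{r-1}<t^{3/4}$, there is a least $h\ge1$ with $|\xi_{h+1}|>\sqrt t\,\Lambda^h$. By minimality and (5),
$$|\xi_h|\le\sqrt t\,\Lambda^{h-1},\qquad|\xi_h'|\ge\tfrac12\sqrt t\,\Lambda^h .$$
On an interval where $\xi_h$ is monotone, both inequalities hold on a set of measure at most $4/\Lambda$. Summing over intervals, indices $h$ and phases gives $O(2^RDM/\Lambda)=o(1)$. ∎

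### A.5 Conclusion

The integrand of (3) has absolute value at most $c$, so $E$ contributes $o(1)$.

For each term $Ae^{i\varphi}$, split the complement of $E$ into $O(2^RM)$ intervals on which $\varphi'$, $\operatorname{Re}A$ and $\operatorname{Im}A$ are monotone. On each interval $|\varphi'|>\sqrt t$, so integration by parts bounds the integral by $O(t^{-1/2})$.

The total over all terms is $O(4^RM/\sqrt t)=o(1)$. This proves (3), and with it Theorem 2. ∎
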